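# Rapid infeasibility detection without regularity or bounded iterates for semialgebraic and power-subanalytic optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Armand and Tran proved that a mixed barrier-augmented Lagrangian method approaches an infeasible stationary point superlinearly, provided that the iterates converge and that second order sufficiency and strict complementarity hold. They asked for an interior point method that is superlinear in every case. We remove all three hypotheses for smooth problems with semialgebraic, or more generally power-subanalytic, data, given a bound on the growth of the objective. On every run of a modified method, inner iterations eventually stop and each iteration solves one Newton system. The stationarity residual of the feasibility problem tends to zero with a Q-order greater than one, which depends on the run. This holds even if the iterates diverge and the least violation is not attained. We also show that the question has a negative answer for general real analytic data: one exponential factor can limit every deterministic method using derivatives of bounded order to a linear rate.

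**KEYWORDS**
infeasibility detection, weak infeasibility, interior point method, superlinear convergence, extrapolation, o-minimal structure

## 1. Introduction

A solver applied to an infeasible model should report quickly that it cannot reduce the constraint violation. The usual evidence is a stationary point of the violation. Such a point may be degenerate, and the least violation need not be attained at all. For example, the constraints $x_1x_2=1$ and $x_1=0$ are inconsistent, yet their violation tends to zero along an unbounded curve.

Fast convergence to an infeasible stationary point was established for sequential quadratic programming by Byrd et al. [10] and Burke et al. [9], and for interior point methods by Armand and Tran [3] and Dai et al. [11]. These results require regularity at the limit. For related problems, second order sufficiency has been relaxed to a local error bound [4], to a Hölderian error bound [18] and to quadratic growth conditions [5]. These analyses also take place near a finite solution. Andrews et al. [1] allow an unattained least violation in convex problems, but their rates count augmented Lagrangian subproblems rather than Newton steps.

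Our starting point is [3, Theorem 4.10], which concerns a variant of the method of Armand and Omheni [2]. It assumes that the iterates converge to an infeasible stationary point satisfying the second order sufficient conditions (SOSC) and strict complementarity. It concludes that inner iterations eventually disappear and that the rate is superlinear. In [3, Section 6], the authors ask for a superlinear rate in every case, including sequences that stay infeasible while becoming nearly feasible, as with the constraint $\exp(x)\le0$.

We answer this question in two parts. Theorem 4.6 gives both conclusions, for a modified algorithm, with no assumption on the iterates or on their limit. It requires locally Lipschitz second derivatives, a known growth exponent for the objective, and power-subanalytic data (see Section 4.1). This class contains all polynomial problems and, after a change of variables, all signomial problems and the example of [3]. The order of convergence may be close to one. Under the hypotheses of [3], the algorithm converges quadratically without any subanalyticity. Theorem 5.1 then shows that some restriction on the data is unavoidable, even for two real analytic constraints in two variables.

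The main modification is a predictor step, and several of its ingredients are known. Extrapolation along barrier trajectories goes back to Fiacco and McCormick [13]; see [15] for recent work. Fractional power expansions have been used for degenerate complementarity problems [22], for the semidefinite central path [6], and for singular or divergent paths in polynomial continuation [16, 20]. O-minimality was applied to central paths in [14]. Our predictor is a linear prediction of Prony-Shanks type [8], regularized in the spirit of [21], so that the exponents never have to be computed. The lower bound adapts the root-finding argument of Brent et al. [7].

Section 2 states the algorithm. Section 3 describes its limits when it is restarted only finitely often, and Section 4 proves that this is the case. Section 5 contains the lower bound.

**Notation**

Inequalities and maxima of vectors are componentwise. We write $X=\mathrm{diag}(x)$, and $e$ is the vector of ones. Norms are Euclidean, and $\|M^{-1}\|=\infty$ if $M$ is singular. The symbols $\mathrm O$, $\mathrm o$, $\Omega$ and $\Theta$ have their usual meaning. The letter $C$ denotes a positive constant that may change from line to line. Arithmetic is exact.

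## 2. Algorithm

We study the problem
$$\text{minimize } f(x)\quad\text{subject to } c(x)=0,\ x\ge0, \tag{1}$$
where $x\in\mathbb R^n$ and $c(x)\in\mathbb R^m$. Let $g=\nabla f$, $A=\nabla c$ and $\psi=\frac12\|c\|^2$, so that $\nabla\psi=Ac$. The feasibility problem is
$$\text{minimize } \psi(x)\quad\text{subject to } x\ge0. \tag{2}$$
An *infeasible stationary point* is a KKT point of (2) with $c(x)\neq0$. A feasible point is a *Fritz-John point* if $y_0g(x)+A(x)y-z=0$ and $Xz=0$ for some nonzero $(y_0,y,z)$ with $y_0\ge0$ and $z\ge0$.

**Assumption A.** *The functions $f$ and $c$ have locally Lipschitz second derivatives on an open set containing $\mathbb R^n_+$.*

**Assumption B.** *A number $d\ge1$ is known such that $\|g(x)\|=\mathrm O((1+\|x\|)^{d-1})$ on $\mathbb R^n_+$.*

For a nonconstant polynomial $f$, one can take its degree as $d$.

For $w=(x,z)\ge0$, we measure stationarity for (2) by
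$$R(w)=(1+\|x\|)\,\|\nabla\psi(x)-z\|+x^\top z .$$
The weight $1+\|x\|$ is familiar from the theory of asymptotic critical values [17], and it keeps $R$ meaningful along unbounded sequences. For instance, if $\psi$ is convex, then $\psi(x)-\psi(x')\le(1+\|x'\|)R(w)$ for all $x'\ge0$. In that case $R(w_k)\to0$ implies that $\psi(x_k)$ tends to the infimum in (2). To monitor convergence in $[0,\infty]^n$, we use
$$\Gamma(x)=\Big(c(x),\frac1{1+x_1},\dots,\frac1{1+x_n}\Big).$$

Fix an integer $\nu>2d$. For a feasibility parameter $\rho>0$ and a vector of weights $\mu>0$, define
$$\varphi_\rho(x)=\psi(x)+\rho f(x)+\rho^2P(x),\qquad P(x)=\sum_{i=1}^n\Big(\frac{x_i^\nu}{\nu}-\mu_i\log x_i\Big).$$
This is the penalty function of [3] with a zero multiplier estimate, a weighted barrier tied to $\rho$, and a coercive term. Its stationary points correspond to the positive zeros of
$$\Phi(w,\rho)=\begin{pmatrix}\nabla\psi(x)+\rho g(x)+\rho^2X^{\nu-1}e-z\\ Xz-\rho^2\mu\end{pmatrix}.$$
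Let $J(w,\rho)$ be the Jacobian of $\Phi$ with respect to $w$.

The predictor takes vectors $u_0,\dots,u_{2q-1}$ and a number $\delta>0$, and computes
$$a=\arg\min_{a\in\mathbb R^q}\ \sum_{j=0}^{q-1}\Big\|u_{q+j}+\sum_{i=0}^{q-1}a_iu_{i+j}\Big\|^2+\delta^2\|a\|^2,\qquad \widehat u=-\sum_{i=0}^{q-1}a_iu_{q+i}. \tag{3}$$

The algorithm starts from $\rho=1$ and $x=e$, and proceeds in *rounds*. Each round uses a triple $(\mu,N,q)$, where $\mu$ is a positive rational vector and $N,q$ are positive integers. The triples are read from a fixed list in which every triple occurs infinitely often. When a round ends, the next one starts from the current $x$ and $\rho$.

---

**Algorithm 1** (one round)

1. Replace $\rho$ by $\rho/2$. Use inner iterations to find $x>0$ with $\varphi_\rho(x)\le\varphi_\rho(e)$ and $\|\nabla\varphi_\rho(x)\|\le\rho^{11N}$. Set $z=\rho^2X^{-1}\mu$ and $h=\rho^{10N}$. Record $(w,\rho)$.

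2. Go to Step 6 if
$$\|w\|+\|J(w,0)^{-1}\|\le\log(1/\rho). \tag{4}$$

3. For $0\le i<2q$, let $u_i=(\rho')^Nw'$, where $(w',\rho')$ is the pair recorded in this round with $\rho'=\rho\exp((2q-1-i)h)$. If this value exceeds the parameter of Step 1, use the pair of Step 1 instead. Compute $\widehat u$ from (3) with $\delta=\rho^{9N}$. Set $\rho_+=\rho\exp(-h)$ and $\widehat w=\rho_+^{-N}\widehat u$.

4. End the round unless $\widehat w>0$ and $J(\widehat w,\rho_+)$ is nonsingular. Solve
$$J(\widehat w,\rho_+)(w^+-\widehat w)=-\Phi(\widehat w,\rho_+).$$
End the round unless $w^+>0$ and
$$\|\Phi(w^+,\rho_+)\|\le\rho_+^{11N},\quad R(w^+)\le2\exp(-h/N)R(w),\quad \|\Gamma(x^+)-\Gamma(x)\|\le\rho^{1/N}. \tag{5}$$
Replace $(w,\rho)$ by $(w^+,\rho_+)$ and record this pair.

5. If fewer than $40q$ steps have been made with the current $h$, go to Step 3. Otherwise, double $h$ and go to Step 2.

6. Set
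$$w^+=\max\{w-J(w,0)^{-1}\Phi(w,0),\ \|\Phi(w,0)\|^2e\}.$$
End the round unless $w^+$ satisfies (4) and $\|\Phi(w^+,0)\|\le\frac12\|\Phi(w,0)\|$. Replace $w$ by $w^+$, record $(w,\rho)$ and repeat this step.

---

The recorded pairs are denoted by $(w_k,\rho_k)$, and $R_k=R(w_k)$. All the $w_k$ are positive. Steps 3-5 advance $\tau=\log(1/\rho)$ on a grid of spacing $h$. After a doubling, Step 3 uses every second point of the previous grid, so the pairs it needs are available. Step 6 is the ordinary Newton method for (2). Its only purpose is to retain a fast rate at regular points.

The inner iterations apply an Armijo line search to $\varphi_\rho$, starting from the better of $e$ and the current $x$. The directions are $-H^{-1}\nabla\varphi_\rho$, where the symmetric matrices $H$ are bounded and uniformly positive definite during each call. The next lemma shows that Step 1 is well defined.

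**Lemma 2.1.** *Let Assumptions A and B hold, fix $\mu>0$, and set $\theta=d/(\nu-d)<1$. There are $\kappa,C>0$ such that*
$$f(x)+\lambda\rho P(x)\ge\kappa\rho\|x\|^\nu-C\rho^{-\theta} \tag{6}$$
*for all $x>0$, $\rho\in(0,1]$ and $\lambda\in\{1,2\}$. The inner iterations terminate, and their output satisfies $\|x\|\le1/\rho$ when $\rho$ is small enough.*

*Proof.* We have $P(x)\ge2\kappa\|x\|^\nu-C$ for some $\kappa>0$, and $f(x)\ge-C(1+\|x\|^d)$. Young's inequality bounds $C\|x\|^d$ by $\kappa\rho\|x\|^\nu+\mathrm O(\rho^{-\theta})$, which gives (6).

Hence $\varphi_\rho(x)\ge\kappa\rho^2\|x\|^\nu-C$. Because of the barrier, the level sets of $\varphi_\rho$ are compact subsets of the open orthant. The line search method therefore drives $\nabla\varphi_\rho$ to zero. Since $\varphi_\rho(e)=\mathrm O(1)$, its output satisfies $\|x\|=\mathrm O(\rho^{-2/\nu})$, and $\nu>2$. $\square$

## 3. Global convergence analysis

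We first record the local behavior of Step 6.

**Lemma 3.1.** *Suppose that $w^*\ge0$, $\Phi(w^*,0)=0$, $J(w^*,0)$ is nonsingular, and $J(\cdot,0)$ is Lipschitz near $w^*$. For $w>0$ near $w^*$, Step 6 gives $\|w^+-w^*\|=\mathrm O(\|w-w^*\|^2)$. If Step 2 is reached with $w$ close enough to $w^*$ and $\rho$ small enough, then the round enters Step 6 and never ends.*

*Proof.* The Newton point is within $\mathrm O(\|w-w^*\|^2)$ of $w^*$, and $\|\Phi(w,0)\|=\Theta(\|w-w^*\|)$. Since $w^*\ge0$, taking the maximum increases the distance to $w^*$ by at most $\sqrt{2n}\,\|\Phi(w,0)\|^2$. This proves the estimate.

Consequently, on a small ball around $w^*$, the step stays in the ball and at least halves $\|\Phi(\cdot,0)\|$. The left-hand side of (4) is bounded on this ball, so (4) holds there for small $\rho$. $\square$

The next result describes every run that has a last round.

**Theorem 3.2.** *Let Assumption A hold, and suppose that some round never ends. Then there are $t,\gamma>0$ with the following properties.*

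*(i) $R_k\to0$ and $R_{k+1}=\mathrm O(R_k^{1+t})$.*

*(ii) $\Gamma(x_k)$ has a limit $\Gamma^*$, and $\|\Gamma(x_k)-\Gamma^*\|=\mathrm O(R_k^\gamma)$. In particular, $c(x_k)$ tends to some $c^*\in\mathbb R^m$ and $x_k$ tends to some $x^*\in[0,\infty]^n$.*

*(iii) If $x^*$ is finite, then $\|w_k-w^*\|=\mathrm O(R_k^\gamma)$, where $w^*=(x^*,\nabla\psi(x^*))$. The point $x^*$ is an infeasible stationary point if $c^*\ne0$, and a Fritz-John point of (1) if $c^*=0$.*

*Proof.* Suppose first that the last round never enters Step 6. Let $\tau_0$ be its initial value of $\tau$. While the spacing is $h$, we have $\tau\le\tau_0+80qh$. Since $h\to\infty$, eventually $\tau\le100qh$. By (5), for large $k$,
$$\rho_{k+1}\le\rho_k^{1+1/(100q)},\qquad R_{k+1}\le2\rho_k^{1/(100qN)}R_k .$$
Thus $\rho_k\to0$ and $R_k\to0$. The first test in (5) gives
$$R_k\ge x_k^\top z_k\ge\rho_k^2\,e^\top\mu-\sqrt n\,\rho_k^{11N},$$
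so $\rho_k=\mathrm O(R_k^{1/2})$. This proves (i) with $t=1/(200qN)$. Summing the last test in (5) gives $\|\Gamma(x_k)-\Gamma^*\|=\mathrm O(\rho_k^{1/N})$, which proves (ii) with $\gamma=1/(2N)$.

Let $x^*$ be finite. The estimate in (iii) follows from (ii) and from $\|\nabla\psi(x_k)-z_k\|\le R_k$. Moreover $R(w^*)=0$, so $x^*$ is a KKT point of (2). We also have
$$\rho_kg(x_k)+A(x_k)c(x_k)-z_k=\mathrm O(\rho_k^2),\qquad X_kz_k=\mathrm O(\rho_k^2).$$
Divide by $\|(\rho_k,c(x_k),z_k)\|\ge\rho_k$ and pass to a convergent subsequence. When $c^*=0$, this gives the Fritz-John conditions.

Suppose now that the last round enters Step 6. Then $\rho$ is constant, and $\|\Phi(w_k,0)\|$ is at least halved at each step. By (4), $\|w_{k+1}-w_k\|=\mathrm O(\|\Phi(w_k,0)\|)$. Hence $w_k$ converges to a zero $w^*\ge0$ of $\Phi(\cdot,0)$, and $J(w^*,0)$ is nonsingular by (4). It follows that
$$R_k=\Theta(\|\Phi(w_k,0)\|)=\Theta(\|w_k-w^*\|),$$
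and Lemma 3.1 gives all the estimates with $t=\gamma=1$. If $c^*=0$, then $z^*=0$, and the nonsingularity of $J(w^*,0)$ implies that of $A(x^*)A(x^*)^\top$. Then $g(x^*)$ lies in the range of $A(x^*)$, so $x^*$ is a Fritz-John point. $\square$

## 4. Asymptotic behavior

It remains to prove that there is a last round. We show that the positive zeros of $\Phi$ form finitely many trajectories, possibly unbounded, whose conditioning deteriorates at most like a power of $\rho$. The predictor compensates for any such power.

### 4.1. Assumptions and basic results

Consider the smallest family of subsets of the Euclidean spaces that is closed under Boolean operations, products and projections, and that contains:

- the semialgebraic sets;
- the graphs of the restrictions to compact boxes of functions analytic near those boxes;
- the graphs of the functions $s\mapsto s^\beta$ on $(0,\infty)$, for $\beta\in\mathbb R$.

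This is the structure $\mathbb R_{\rm an}^{\mathbb R}$. We call its members *power-subanalytic*, or simply *definable*. A map is definable if its graph is. Any set described by a first order formula in definable sets is definable. In particular, derivatives, infima and best Lipschitz constants of definable families are definable. We use the following results [12, 19].

**(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A discrete definable set is finite. A definable set of measure zero is nowhere dense.

**(D2)** If a definable family of sets $Z_\rho$ is finite for every small $\rho>0$, then there are finitely many definable $C^1$ curves whose values at $\rho$ form $Z_\rho$ for every small $\rho>0$.

**(D3)** A definable function $v:(0,\epsilon)\to\mathbb R$ either vanishes near $0$ or satisfies $v(\rho)=\rho^{\beta_0}H(\rho^{\beta_1},\dots,\rho^{\beta_p})$ near $0$. Here $\beta_0\in\mathbb R$, $\beta_1,\dots,\beta_p>0$, and $H$ is a convergent power series with $H(0)\ne0$.

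By (D3), a positive definable function is asymptotic to a positive multiple of a power of $\rho$. Also, a bounded definable function converges as $\rho\to0$, with an error $\mathrm O(\rho^\beta)$ for some $\beta>0$.

**Assumption C.** *The restrictions of $c$ and $g$ to $\mathbb R^n_+$ are definable.*

Polynomial problems satisfy Assumptions A-C. So do problems whose data are finite sums of terms $b\exp(\omega^\top x)$, after the substitution $x_i=\log(1+s_i)$. The example of [3], minimizing $x$ subject to $\exp(x)\le0$, becomes
$$\text{minimize } \log\frac{1+s_1}{1+s_2}\quad\text{subject to } \frac{1+s_1}{1+s_2}+s_3=0,\ s\ge0 .$$
It satisfies the three assumptions with $d=1$, because the gradient of the objective is rational and bounded.

Assumptions A-C are in force in Lemmas 4.1-4.3 and 4.5.

**Lemma 4.1.** *There is a rational vector $\mu>0$ such that, for all small $\rho>0$, the positive zeros of $\Phi(\cdot,\rho)$ are the values of finitely many definable $C^1$ curves, and $J(\cdot,\rho)$ is nonsingular at each of them.*

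*Proof.* For $x>0$, let
$$M_\rho(x)=\rho^{-2}X\big(\nabla\psi(x)+\rho g(x)+\rho^2X^{\nu-1}e\big).$$
Eliminating $z$ shows that the positive zeros of $\Phi(\cdot,\rho)$ correspond to the solutions of $M_\rho(x)=\mu$. It also shows that $J$ is nonsingular at such a zero if and only if $M_\rho'(x)$ is.

Let $\mathcal B$ be the definable set of those $\mu$ that are critical values of $M_\rho$ for arbitrarily small $\rho$. By (D1), each $\mu\in\mathcal B$ is a critical value for all small $\rho$, and hence for $\rho=1/l$ with some integer $l$. Sard's theorem, applied to the countably many $C^1$ maps $M_{1/l}$, shows that $\mathcal B$ has measure zero. It is therefore nowhere dense, and we can choose a rational $\mu>0$ outside it.

For this $\mu$ and all small $\rho$, the positive zeros are nonsingular, hence isolated, hence finite in number. We conclude by (D2). $\square$

We fix this $\mu$ and call the curves $\mathbf w(\rho)=(\mathbf x(\rho),\mathbf z(\rho))$ *trajectories*. The next lemma replaces the usual boundedness assumption: every trajectory becomes stationary for (2), even if it diverges.

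**Lemma 4.2.** *For each trajectory there are $K,\alpha,\alpha'>0$ and a vector $\Gamma^*$ such that, as $\rho\to0$,*
$$R(\mathbf w(\rho))=K\rho^\alpha(1+\mathrm o(1)),\qquad \Gamma(\mathbf x(\rho))=\Gamma^*+\mathrm O(\rho^{\alpha'}).$$

*Proof.* Let $v(\rho)=\varphi_\rho(\mathbf x(\rho))$. Since $\nabla\varphi_\rho(\mathbf x(\rho))=0$, we have $v'(\rho)=f(\mathbf x(\rho))+2\rho P(\mathbf x(\rho))$. By (6),
$$v'(\rho)\ge\kappa\rho\|\mathbf x(\rho)\|^\nu-C\rho^{-\theta},\qquad v(\rho)\ge\psi(\mathbf x(\rho))-C .$$
Integrate from $\rho$ to a fixed small $\bar\rho$. Since $\theta<1$, we obtain
$$\psi(\mathbf x(\rho))+\kappa\int_\rho^{\bar\rho}s\|\mathbf x(s)\|^\nu\,ds\le C .$$
Thus $\Gamma(\mathbf x(\rho))$ is bounded, and (D3) gives the second claim.

By (D3), $\rho^2\|\mathbf x(\rho)\|^\nu$ is asymptotic to a positive multiple of some power $\rho^\beta$. The integral above is bounded, so $\beta>0$ and $\rho^2\|\mathbf x(\rho)\|^\nu\to0$. The equation $\Phi=0$ and Assumption B give
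$$R(\mathbf w(\rho))\le C\rho(1+\|\mathbf x(\rho)\|)^d+\rho^2(1+\|\mathbf x(\rho)\|)^\nu+\rho^2e^\top\mu .$$
The first term is $\mathrm O(\rho^{1-2d/\nu})$, so all three terms tend to zero. As $R(\mathbf w(\rho))$ is positive and definable, the first claim follows. $\square$

**Lemma 4.3.** *For every large enough integer $N$, the following hold for all small $\rho>0$.*

*(i) Each trajectory satisfies $\mathbf w(\rho)\ge\rho^Ne$. The norms of $\mathbf w(\rho)$, $\mathbf w'(\rho)$ and $J(\mathbf w(\rho),\rho)^{-1}$ are at most $\rho^{-N}$. On the ball of radius $\rho^N$ around $\mathbf w(\rho)$, the maps $\Phi(\cdot,\rho)$, $J(\cdot,\rho)$, $R$ and $\Gamma$ are Lipschitz with constant $\rho^{-N}$.*

*(ii) If $w\ge0$, $\|x\|\le1/\rho$ and $\|\Phi(w,\rho)\|\le\rho^N$, then $\|w-\mathbf w(\rho)\|\le\rho^{-N}\|\Phi(w,\rho)\|$ for some trajectory.*

*Proof.* The components of $\mathbf w(\rho)$ are positive definable functions of $\rho$. The three norms are finite definable functions of $\rho$. So are the best Lipschitz constants on the compact convex set $\{w\ge0:\|w-\mathbf w(\rho)\|\le1\}$. By (D3), assertion (i) holds with some exponent $N_1$, and then with every larger one.

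If $\|w-\mathbf w(\rho)\|\le\rho^{2N_1}$, Taylor's formula gives
$$\|\Phi(w,\rho)\|\ge\rho^{N_1}\|w-\mathbf w(\rho)\|-\tfrac12\rho^{-N_1}\|w-\mathbf w(\rho)\|^2\ge\tfrac12\rho^{N_1}\|w-\mathbf w(\rho)\| .$$
Now consider the points $w\ge0$ with $\|x\|\le1/\rho$ whose distance to every $\mathbf w(\rho)$ is at least $\rho^{2N_1}$. The infimum of $\|\Phi(\cdot,\rho)\|$ over this closed set is attained, because $\|\Phi\|\to\infty$ as $\|z\|\to\infty$. It is positive, because a nonnegative zero of $\Phi(\cdot,\rho)$ is positive and so lies on a trajectory. Being definable in $\rho$, this infimum exceeds $\rho^{N_2}$ for some $N_2$ and all small $\rho$. Assertion (ii) follows for $N>\max\{N_1,N_2\}$. $\square$

### 4.2. Asymptotic result

We begin with the accuracy of the predictor. The constant below does not depend on the numbers $\lambda_l$, so the same estimate applies to very short and to very long steps.

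**Lemma 4.4.** *Suppose that $\|u_i-\sum_{l=1}^q\lambda_l^{\,i}b_l\|\le K\delta$ for $0\le i\le2q$, with vectors $b_l$ and numbers $\lambda_l\in(0,1]$. Then (3) gives $\|\widehat u-u_{2q}\|\le C\delta$, where $C$ depends only on $q$ and $K$.*

*Proof.* Write $\prod_l(s-\lambda_l)=\sum_{j=0}^q\pi_js^j$. Then $\pi_q=1$ and $\sum_j|\pi_j|\le2^q$. Since each $\lambda_l$ is a root, the vectors $v_i=\sum_{j=0}^q\pi_ju_{i+j}$ satisfy $\|v_i\|\le2^qK\delta$ for $0\le i\le q$. The objective in (3) is therefore $\mathrm O(\delta^2)$ at $(\pi_0,\dots,\pi_{q-1})$, and hence at its minimizer $a$.

Set $a_q=1$ and $r_j=\sum_{i=0}^qa_iu_{i+j}$. We have just shown that $\|a\|=\mathrm O(1)$ and that $r_j=\mathrm O(\delta)$ for $j<q$. The identity
$$\sum_{j=0}^q\pi_jr_j=\sum_{i=0}^qa_iv_i$$
now gives $r_q=\mathrm O(\delta)$. Finally, $r_q=u_{2q}-\widehat u$. $\square$

**Lemma 4.5.** *There are a triple $(\mu,N,q)$ and a number $\bar\rho>0$ such that any round that uses this triple and starts with $\rho\le\bar\rho$ never ends.*

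*Proof.* Take $\mu$ from Lemma 4.1. Choose $N$ as in Lemma 4.3, with $1/N<\min\{\alpha,\alpha'\}$ for every trajectory. The function $\rho^N\mathbf w(\rho)$ is bounded. Truncating the series in (D3) therefore gives
$$U(\tau):=\rho^N\mathbf w(\rho)=\sum_{l=1}^q\exp(-\beta_l\tau)\,b_l+\mathrm O(\rho^{10N}),\qquad \rho=\exp(-\tau), \tag{7}$$
with $\beta_l\ge0$. By adding zero terms, we use the same $q$ for all trajectories. Lemma 4.3(i) also shows that $U'$ is bounded. The constants below depend only on the problem and on this triple. Since $\rho$ never increases, an estimate valid for small $\rho$ holds throughout the round if $\bar\rho$ is small.

The point of Step 1 satisfies $\Phi(w,\rho)=(\nabla\varphi_\rho(x),0)$. By Lemmas 2.1 and 4.3(ii), there is a trajectory such that
$$\|w-\mathbf w(\rho)\|\le\rho^{10N}. \tag{8}$$
If this trajectory has a finite limit $w^*$ with $J(w^*,0)$ nonsingular, then Lemma 3.1 concludes the proof.

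Otherwise, (4) fails at every pair that satisfies (8) with $\rho$ small. Indeed, if the trajectory is unbounded, then $\|w\|=\Omega(\rho^{-\beta})$ for some $\beta>0$. If it is bounded, then $\|w-w^*\|=\mathrm O(\rho^\beta)$ for some $\beta>0$, and $J(w^*,0)$ is singular. Hence $\|J(w,0)^{-1}\|=\Omega(\rho^{-\beta})$.

It remains to prove by induction that Step 4 accepts its trial point and that (8) is preserved. Suppose that all the pairs recorded so far in the round satisfy (8). We have
$$h\le\frac{\tau}{20q}. \tag{9}$$
For the first spacing, this holds because $\bar\rho$ is small. For a later one, it holds because $40q$ steps of length $h/2$ have already been made.

By (9), the nodes $\tau_i=\tau-(2q-1-i)h$, for $0\le i\le2q$, are all at least $9\tau/10$. Hence (8) gives $u_i=U(\tau_i)+\mathrm O(\rho^{9N})$ at the recorded nodes. Nodes that precede the start of the round occur only with the first spacing, and only when the starting node is itself one of the $\tau_i$. In that case $h\le\rho^{9N}$, and the same estimate follows from the boundedness of $U'$.

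Put $u_{2q}=U(\tau+h)$. By (7), Lemma 4.4 applies with $\lambda_l=\exp(-\beta_lh)$ and $\delta=\rho^{9N}$. Since $\rho_+\ge\rho^{21/20}$ by (9), we get
$$\|\widehat w-\mathbf w(\rho_+)\|\le C\rho_+^{-N}\rho^{9N}\le C\rho_+^{53N/7}\le\rho_+^{7N}.$$
Lemma 4.3(i) then shows that $\widehat w>0$ and $\|J(\widehat w,\rho_+)^{-1}\|\le2\rho_+^{-N}$. The standard Newton estimate gives
$$\|w^+-\mathbf w(\rho_+)\|\le\rho_+^{-2N}\|\widehat w-\mathbf w(\rho_+)\|^2\le\rho_+^{12N}.$$
This implies (8) for the new pair, the positivity of $w^+$, and the first test in (5).

At a pair satisfying (8), the values of $R$ and $\Gamma$ differ from their values on the trajectory by at most $\rho^{9N}$. Moreover, $R(\mathbf w(\rho))\ge\rho^2e^\top\mu$. Lemma 4.2 therefore yields
$$\frac{R(w^+)}{R(w)}=(1+\mathrm o(1))\exp(-\alpha h),\qquad \|\Gamma(x^+)-\Gamma(x)\|=\mathrm O(\rho^{\alpha'}+\rho^{9N}).$$
By the choice of $N$, the other two tests in (5) hold for small $\rho$. $\square$

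We can now state the main result.

**Theorem 4.6.**

*(a) Under Assumptions A-C, every run of Algorithm 1 has the following properties, whether or not (1) is feasible and whether or not the iterates are bounded.*

*(i) For large $k$, no inner iteration is made, and $w_{k+1}$ is obtained from one Newton system, without line search.*

*(ii) $R_k\to0$ and $R_{k+1}=\mathrm O(R_k^{1+t})$ for some $t>0$.*

*(iii) We have $c(x_k)\to c^*$ and $x_k\to x^*\in[0,\infty]^n$, with $\|\Gamma(x_k)-\Gamma^*\|=\mathrm O(R_k^\gamma)$ for some $\gamma>0$. A finite limit $x^*$ is an infeasible stationary point or a Fritz-John point, and in that case $\|w_k-w^*\|=\mathrm O(R_k^\gamma)$.*

*In particular, $R_k\le\varepsilon$ is reached after $\mathrm O(\log\log(1/\varepsilon))$ iterations, inner ones included. The exponents and constants depend on the problem and on the run.*

*(b) Instead of Assumptions A-C, suppose that $f$ and $c$ are $C^2$ and that the algorithm, with any integer $\nu\ge3$, generates an infinite sequence converging to a KKT pair $w^*$ of (2). Suppose that the second derivatives are Lipschitz near $x^*$, that $x^*+z^*>0$, and that $u^\top\nabla^2\psi(x^*)u>0$ for all $u\neq0$ vanishing on the active bounds. Then (i) holds and $w_k\to w^*$ Q-quadratically.*

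*Proof.* (a) By Lemma 2.1, the algorithm is well defined. Suppose that there are infinitely many rounds. Then $\rho\to0$, since each round halves it. The triple of Lemma 4.5 occurs infinitely often, so some round uses it with $\rho\le\bar\rho$. That round never ends, which is a contradiction. There is thus a last round, which gives (i). Theorem 3.2 gives (ii) and (iii), and the iteration count follows from (i) and (ii).

(b) As in [3, Lemma 4.2], the matrix $J(w^*,0)$ is nonsingular. Indeed, a null vector $(u,v)$ satisfies $v=\nabla^2\psi(x^*)u$ and $Z^*u+X^*v=0$. By strict complementarity, $u$ vanishes on the active bounds and $u^\top v=0$. Hence $u=v=0$.

Suppose that the algorithm does not eventually remain in Step 6. Then Step 2 is reached infinitely often, with $\rho\to0$ and $w\to w^*$. This contradicts Lemma 3.1. The same lemma gives the quadratic rate. $\square$

Part (b) only confirms that the regular case of [3] is still covered; a quadratic rate at regular points is already known [9, 11]. The new statement is part (a). Unlike [3, Theorem 4.10], it does not prescribe the order. Also, tangency to a single trajectory, in the form (8), is proved only for the rounds of Lemma 4.5 that stay in Steps 2-5.

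## 5. A lower bound

We now show that Assumption C cannot be replaced by real analyticity. A *method of order $r$* is any deterministic rule that chooses $x_k\ge0$ from the values of $c$ and of its derivatives up to order $r$ at $x_0,\dots,x_{k-1}$. No limit is placed on its other computations. We take $f=0$ and write $x=(\xi,s)\in\mathbb R^2_+$.

**Theorem 5.1.** *For every method of order $r$, there is a function $G$, real analytic near $[0,\infty)$ and definable on $[0,\infty)$, with the following property. The constraints*
$$c(\xi,s)=\Big(\exp(\xi)\,G(s),\ \frac1{1+\xi}\Big)=0 \tag{10}$$
*are infeasible, the infimum of $\|c\|$ is zero, and the points chosen by the method satisfy*
$$\|c(x_k)\|=\Omega\big((r+2)^{-k}\big),\qquad \inf_{z\ge0}R(x_k,z)=\Omega\big((r+2)^{-3k}\big).$$

*Proof.* We first construct $G$, in the manner of [7]. Let $y(s)=1/(1+s)$, $\eta_k=\frac14(2\cdot3^{r+1})^{-k}$ and $G_0(s)=s-1$. Given $G_k$, let $x_k=(\xi_k,s_k)$ be the point chosen by the method when its previous queries are answered with $G_k$. Set
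$$Q_k(y)=\prod_{i<k}(y-y(s_i))^{r+1},\qquad G_{k+1}(s)=G_k(s)\pm\eta_kQ_k(y(s)),$$
with the sign chosen so that $|G_{k+1}(s_k)|\ge\eta_k|Q_k(y(s_k))|$.

The series $H=\sum_k\pm\eta_kQ_k$ converges uniformly on the complex disc $|y|\le2$, where $|H|\le\frac12$. By Cauchy's estimate, $|H'|\le\frac12$ on $[0,1]$. Hence $G(s)=s-1+H(y(s))$ is analytic and definable, satisfies $\frac12\le G'\le\frac32$ on $[0,\infty)$, and has a positive root. It follows that (10) is infeasible and that $\inf\|c\|=0$. The functions $G$ and $G_k$ have the same derivatives up to order $r$ at $s_0,\dots,s_{k-1}$. The method therefore produces the points $x_k$ when applied to $G$, and $G(s_k)=G_{k+1}(s_k)$.

Let $\omega_k=\min\{1,|G(s_0)|,\dots,|G(s_k)|\}$. We claim that
$$\omega_k\ge\eta_k\prod_{i<k}(\omega_i/30)^{r+1}. \tag{11}$$
This is clear if $k=0$ or if $|G(s_k)|\ge\omega_{k-1}/2$. In the remaining case, $\omega_k=|G(s_k)|<\frac12$, so $s_k\le2$. For $i<k$, the bound $G'\le\frac32$ gives $\Delta:=|s_k-s_i|\ge\omega_i/3$. Hence
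$$|y(s_k)-y(s_i)|\ge\frac{\Delta}{3(3+\Delta)}\ge\frac{\omega_i}{30},$$
and (11) follows from the choice of sign.

By (11), the numbers $\ell_k=\log(30/\omega_k)$ satisfy $\ell_k\le C(k+1)+(r+1)\sum_{i<k}\ell_i$. Their partial sums are therefore $\mathrm O((r+2)^k)$, and
$$|G(s_k)|\ge\exp\big(-C(r+2)^k\big). \tag{12}$$

If $\|c(x_k)\|\le1$, then $\exp(\xi_k)|G(s_k)|\le1$, so $\xi_k=\mathrm O((r+2)^k)$ by (12). Since $\|c(x_k)\|\ge1/(1+\xi_k)$, the first bound follows.

Now let $z\ge0$ and suppose that $\varepsilon=R(x_k,z)\le1$. We have
$$\partial_\xi\psi=\exp(2\xi)G^2-(1+\xi)^{-3},\qquad \partial_s\psi=\exp(2\xi)GG' .$$
Both derivatives are at least $-\varepsilon$ at $x_k$. If $G(s_k)>0$, then $s_k\ge\frac12$, so $z_2\le2\varepsilon$ and $\partial_s\psi(x_k)\le3\varepsilon$. For either sign of $G(s_k)$, we obtain
$$\exp(2\xi_k)|G(s_k)|\le6\varepsilon. \tag{13}$$
The bound on $\partial_\xi\psi$ then gives $(1+\xi_k)^{-3}\le\varepsilon+36\varepsilon^2\le37\varepsilon$. By (12) and (13), $\xi_k=\mathrm O((r+2)^k)$, which proves the second bound. $\square$

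In (10), the variable $\xi$ enters both exponentially and rationally, so the substitution of Section 4.1 does not make the problem definable.

If $\exp(\xi)$ is replaced by $1$, the problem satisfies Assumptions A-C. The same construction gives (12), and the proof of (13) gives $R(x_k,z)\ge\min\{1,|G(s_k)|/6\}$. Thus no method of order $r$ improves on the count $\log\log(1/\varepsilon)$ of Theorem 4.6 by more than a constant factor on this whole class.

## 6. Conclusion

For smooth power-subanalytic problems with a known growth bound on the objective, superlinear infeasibility detection needs neither SOSC, nor strict complementarity, nor bounded iterates. It also needs no feasibility tolerance. For general real analytic problems, no deterministic method using derivatives of bounded order achieves it. These two statements answer the question raised in [3].

The positive result is asymptotic, and we have made no numerical experiments. The tolerances and the list of triples were chosen to keep the proofs short, and we give no bound on the work done before the last round. As usual for nonconvex problems, stationarity of the violation does not prove global infeasibility. It remains open whether the order can be bounded away from one independently of the problem, and whether Theorem 4.6 extends to every polynomially bounded o-minimal structure.
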